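# Scalable Gibbs sampling for high-dimensional binary regression with scale-mixture priors and small leverages

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian priors, the probit posterior becomes simpler when the number of predictors $p$ diverges and the sample size $n$ is fixed. We show that many predictors also make computation easier under priors that are not log-concave, and with $n$ proportional to $p$. The priors are independent scale mixtures of Gaussians whose variances are bounded and attain their upper limits with probability at least $q$. Suppose that every predictor has leverage at most $c/\log^2(e/q)$, relative to the smallest prior covariance of the augmented data. We prove that the posterior of the variances then satisfies the Efron–Stein inequality up to a factor of two, for every response vector and with no other condition on the design. For Gaussian designs, a fixed prior of this type with variances bounded away from zero, and $p/n$ above a prior-dependent constant, one relaxation time of a collapsed Gibbs sampler costs $O(pn^2)$ operations with high probability. This matches the cost of partially-factorized variational Bayes under Gaussian priors. A modified sampler covers point-mass spike-and-slab priors on such designs when the expected model size exceeds $n$ by a polylogarithmic factor. Finally, sampling is NP-hard if leverages as large as $C/\log(e/q)$ are allowed.

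*Some key words:* Bayesian computation; Data augmentation; High-dimensional probit regression; Scale mixture of Gaussians; Spectral gap; Spike-and-slab prior.

## 1 Introduction

Posterior computation for binary regression is difficult when there are many predictors (Chopin and Ridgway, 2017). Fasano, Durante and Zanella (2022) found that a very large $p$ can also help. After the coefficients are integrated out, the augmented data of a probit model with Gaussian priors become independent as $p\to\infty$. A partially-factorized variational approximation, computed at cost $O(pn^2)$, is therefore asymptotically exact. Their theory keeps $n$ fixed, and they single out two directions for further work: sample sizes that grow with $p$, and scale mixtures of Gaussians as priors.

The second direction changes the nature of the problem. With Gaussian priors the posterior is log-concave, and Ascolani and Zanella (2025) bound the mixing times of the samplers of Albert and Chib (1993) and Holmes and Held (2006) for every design and response. Scale mixtures, which include spike-and-slab priors (George and McCulloch, 1993), generally destroy log-concavity. The partially-factorized construction does not carry over directly (Fasano and Rebaudo, 2026). Gibbs samplers have efficient implementations (Biswas et al., 2022) and can be geometrically ergodic (Nishimura and Suchard, 2019), but neither property implies a polynomial running time.

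Available polynomial-time guarantees mostly concern linear regression with informative data. Yang et al. (2016) work under conditions that give consistent variable selection. Kumar et al. (2025) take data generated by the model and a sample size well above the sparsity; see also Kumar et al. (2026). Montanari and Wu (2024) treat random designs with $n/p$ above a constant. General criteria for spin systems hold for every response, but they restrict the width of the spectrum of the interaction matrix (Bauerschmidt and Bodineau, 2019; Eldan et al., 2022). For a fixed prior, that width does not shrink as $p/n$ grows.

In Section 2.2 we prove that, for bounded scale mixtures, it is enough to restrict the *diagonal* of the interaction matrix. Its entries are the leverages of the predictors, which are typically of order $n/p$. The result is non-asymptotic and uniform over the responses. In Section 2.3 we allow the leverages to be computed under the average prior variances, at the price of logarithmic factors, so that point masses at zero are covered even when the slab is diffuse. Section 2.4 shows that the condition of Section 2.2 is within one factor of $\log(e/q)$ of an NP-hard regime. Section 3 gives examples.

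We thus address the two directions jointly, through a sampler for the exact posterior and not through a new variational family. The results concern priors that spread the signal over many predictors. They do not cover a diffuse slab with expected model size far below $n$.

The proofs use the discrete Bochner method of Boudou et al. (2006). For binary variables, our Lemma S1 is close to a criterion of Chen et al. (2025), and we extend it to arbitrary ordered variables. The main new step is to arrange the calculation so that only *decreases* of the prior variances appear. The covariance removed by such moves never exceeds the current covariance. This controls all higher-order interactions at every state, however collinear the predictors are. All proofs are in the Supplementary Material.

## 2 Posterior computation for probit models with scale-mixture priors

### 2.1 Model formulation and collapsed Gibbs sampler

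Let $X$ be an $n\times p$ design matrix with columns $X_1,\dots,X_p$. We consider the model

$$
y_i=1(z_i>0),\qquad (z\mid\beta)\sim N_n(X\beta,I_n),\qquad (\beta_j\mid\lambda_j)\sim N(0,\lambda_j),\qquad \lambda_j\sim P_j, \tag{1}
$$

with the pairs $(\beta_j,\lambda_j)$ independent over $j$.

**Assumption 1.** Each $P_j$ is supported on an interval $[a_j,b_j]$ with $0\le a_j\le b_j<\infty$, and $P_j(\{b_j\})\ge q$ for some $q\in(0,1]$.

This covers every finite scale mixture, and every mixing law capped at a finite value, such as a capped horseshoe. A Gaussian prior, for instance on the intercept, corresponds to $a_j=b_j$. Remark 2 treats laws without an atom.

We write $Q=\log(e/q)$, and use $c$ and $C$ for positive absolute constants that may change between occurrences. The extreme eigenvalues of a symmetric matrix are $\sigma_{\min}$ and $\sigma_{\max}$, and $\|\cdot\|$ is the Euclidean or operator norm.

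Let $\phi_n(z;K)$ be the $N_n(0,K)$ density and $\mathbb A=\{z:(2y_i-1)z_i>0\text{ for all }i\}$. Integrating out $\beta$ gives the posterior

$$
\pi(d\lambda,dz)\propto \phi_n\{z;K(\lambda)\}\,1(z\in\mathbb A)\,dz\prod_{j=1}^pP_j(d\lambda_j),\qquad K(\lambda)=I_n+\sum_{j=1}^p\lambda_jX_jX_j^{\mathsf T}. \tag{2}
$$

Set $\kappa=\sigma_{\max}\{K(b)\}/\sigma_{\min}\{K(a)\}$. Algorithm 1 is the random-scan Gibbs sampler for (2). Like partially-factorized variational Bayes, it keeps the Gaussian conditional law of $\beta$ exact and visits the local variables one at a time.

> **Algorithm 1.** Collapsed Gibbs sampler for model (1).
>
> **[1]** Draw $\lambda$ from the prior, and $z$ from $N_n(0,I_n)$ truncated to $\mathbb A$.
>
> **[2]** Repeat $T$ times. With probability $p/(p+\kappa n)$, choose $j$ uniformly and draw $\lambda_j$ from $\pi(\cdot\mid\lambda_{-j},z)$. Otherwise, choose $i$ uniformly and draw $z_i$ from the univariate truncated normal $\pi(\cdot\mid\lambda,z_{-i})$.
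>
> **[3]** Draw $\beta$ from its Gaussian conditional law given $(\lambda,z)$.
>
> **Output:** $(\beta,\lambda,z)$.

### 2.2 Approximate factorization of the local variables

Define the maximal leverage

$$
\ell_0=\max_j\,(b_j-a_j)X_j^{\mathsf T}K(a)^{-1}X_j .
$$

Predictors with Gaussian priors contribute zero to this maximum, whatever their size.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, under Assumption 1 and $\ell_0Q^2\le c$, the following hold under $\pi$ for every $y\in\{0,1\}^n$.*

*(a) For every square-integrable $f(\lambda)$,*

$$
\operatorname{var}(f)\le(1+C\ell_0Q^2)\sum_{j=1}^pE\{\operatorname{var}(f\mid\lambda_{-j})\},\qquad\text{where } 1+C\ell_0Q^2\le2 .
$$

*(b) For every square-integrable $F(\lambda,z)$,*

$$
\operatorname{var}(F)\le CQ\Big[\sum_{j=1}^pE\{\operatorname{var}(F\mid\lambda_{-j},z)\}+\kappa\sum_{i=1}^nE\{\operatorname{var}(F\mid\lambda,z_{-i})\}\Big].
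$$

For independent variables, part (a) with constant one is the Efron–Stein inequality. In this sense the variances factorize a posteriori as the leverage vanishes. Neither $n$ nor $p$ enters the constants.

The interaction matrix mentioned in Section 1 is $D^{1/2}X^{\mathsf T}K(a)^{-1}XD^{1/2}$, with $D=\operatorname{diag}(b_j-a_j)$, and $\ell_0$ is its largest diagonal entry. For a Gaussian design with $p\gg n$ and common limits $0<a<b$, its norm is close to $(b-a)/a$, while its typical diagonal entry is smaller by a factor $n/p$. For identical columns the norm is $p$ times the diagonal.

**Corollary 1.** *Under the conditions of Theorem 1, the chain in step [2] has spectral gap at least $1/\tau$, where $\tau=CQ(p+\kappa n)$. For $\varepsilon\in(0,1)$, the output of Algorithm 1 is within total variation distance $\varepsilon$ of the exact posterior whenever*

$$
T\ge\tau\,[\,n\log\{2\|K(b)\|\}+\log(4/\varepsilon)\,]. \tag{3}
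$$

*The expected cost of $\tau$ steps is $O[Q\{(p+\kappa)n^2+p/q\}]$.*

**Remark 1.** The proof of part (a) uses the probit likelihood only through the two inequalities (S7) for $z$ given $\lambda$. They also hold when $z$ is observed, and when $1(z\in\mathbb A)$ is replaced by any log-concave function with positive integral. Part (a) therefore applies to linear regression with known noise variance and to ordinal probit regression with known cutpoints. If $X\operatorname{diag}(a)X^{\mathsf T}$ is non-singular, one may take $z=X\beta$ and delete $I_n$ from $K(\lambda)$, which covers logistic and Poisson regression.

**Remark 2.** Suppose that $P_j$ has no atom at $b_j$. In the likelihood, round $\lambda_j$ up to $b_j$ whenever $\lambda_j\ge(1-s)b_j$. The new covariance satisfies $K\preceq K'\preceq K/(1-s)$, which implies $\phi_n(z;K')\ge(1-s)^{n/2}\phi_n(z;K)$. The same comparison applies to $(1-s)K'$ and $K$, and orthant probabilities are invariant under rescaling. Hence $\operatorname{pr}(y\mid\lambda)$ changes by a factor between $(1-s)^{n/2}$ and $(1-s)^{-n/2}$. With $s=\varepsilon/(2n)$, the posterior of $\lambda$ moves by $O(\varepsilon)$ in total variation. The rounded variances satisfy Assumption 1 with $q=\min_jP_j\{[(1-s)b_j,b_j]\}$.

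### 2.3 Priors with a point mass at zero

When $a=0$, Theorem 1 requires $b_j\|X_j\|^2$ to be small, which excludes diffuse slabs. The difficulty comes from states in which nearly all variances vanish, and these states can have negligible posterior mass. We therefore define

$$
\bar K=K\{E(\lambda)\},\qquad \ell_1=\max_j\,(b_j-a_j)X_j^{\mathsf T}\bar K^{-1}X_j\le\ell_0,
$$

where the expectation is under the prior. The matrix $\bar K$ is the covariance of the augmented data under the Gaussian prior with the same variances as (1). For an integer $M$, introduce a spectral barrier, in the spirit of Batson et al. (2012), and the corresponding target:

$$
S(\lambda)=4\bar K^{-1/2}K(\lambda)\bar K^{-1/2},\qquad \Psi(\lambda)=\operatorname{tr}\{S(\lambda)^{-M}\},\qquad \tilde\pi(d\lambda,dz)\propto e^{-\Psi(\lambda)}\pi(d\lambda,dz).
$$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let Assumption 1 hold, let $\varepsilon\in(0,1)$, and put $M=\lceil C\log\{2np\|\bar K\|/(q\varepsilon)\}\rceil$. If $\ell_1\le cM^{-4}$, then for every $y\in\{0,1\}^n$:*

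*(a) the total variation distance between $\tilde\pi$ and $\pi$ is at most $\varepsilon/4$;*

*(b) $\tilde\pi$ satisfies both inequalities of Theorem 1, the first with constant 2;*

*(c) Algorithm 1, run with the conditional laws of $\tilde\pi$ for $T$ steps as in (3), returns a draw within total variation distance $\varepsilon$ of the exact posterior.*

The expected cost in part (c) is polynomial in $n$, $p$, $1/q$, $\|K(b)\|$ and $\log(1/\varepsilon)$.

### 2.4 A computational lower bound

One might hope that small leverage suffices for all $q$. It does not: the condition $\ell_0Q^2\le c$ cannot be weakened to $\ell_0Q\le C$, whichever algorithm is used.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $\ell\in(0,1]$, there is a rational $q\in(0,1)$ with $\ell\log(e/q)\le C$ and the following property. Let $\operatorname{pr}(\lambda_j=1)=q$ and $\operatorname{pr}(\lambda_j=0)=1-q$ for all $j$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples the posterior of $\lambda$ within total variation distance $1/4$ for all $y$ and all rational $X$ with $\ell_0\le\ell$.*

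## 3 Implications for high-dimensional designs

Fasano et al. (2022) consider prior variances that are either of order $1/p$ or constant. The next result treats both scalings.

**Corollary 2.** *Let Assumption 1 hold.*

*(a) Let $X$ be any design with $\|X_j\|^2\le n$, and let $b_j\le\nu^2/p$, for all $j$. If $p\ge C\nu^2Q^2n$, then Theorem 1 applies and $\kappa\le1+\nu^2n$.*

*In the next two parts, $X$ has independent $N(0,1)$ entries and the $P_j$ equal a common law on $[a,b]$ with mean $\bar\lambda>0$. The conclusions hold for all $y$ simultaneously, with probability at least $1-p^{-1}-2e^{-p/32}$ over $X$.*

*(b) If $a>0$ and $p\ge C(b/a)Q^2(n+\log p)$, then Theorem 1 applies and $\kappa\le9b/a$.*

*(c) If $p\bar\lambda/b\ge C(n+\log p)\log^4\{(2+b)p/(q\varepsilon)\}$, then Theorem 2 applies.*

Part (a) asks only that the predictors be standardized. Their correlations, and those between units, are arbitrary. In parts (a) and (b), with $q$ and either $\nu$ or $b/a$ fixed, a large constant ratio $p/n$ suffices and one relaxation time costs $O(pn^2)$. The bound (3) for the initial burn-in is larger by a factor $n$, up to logarithms.

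For a point-mass spike-and-slab prior, $p\bar\lambda/b$ is the expected number of non-zero coefficients. By part (c), sampling takes polynomial time once this number exceeds $n$ by a polylogarithmic factor, for any polynomially bounded slab variance. The fraction of non-zero coefficients may tend to zero, and the responses need not come from the model.

## 4 Future research directions

Theorems 1 and 3 leave a gap of one factor $Q$. In the proof of Theorem 3, each coefficient behaves like a binary spin when $q$ is small. Closing the gap therefore appears to require a mixing theorem for Ising models whose interaction matrix is negative semidefinite, with small diagonal and unrestricted norm.

The exponent 4 in Theorem 2 is unlikely to be optimal, and an entropy version of Theorem 1 would shorten the burn-in. Unbounded mixing laws and unknown global scales are not covered. It would also be useful to know whether the leverage condition yields error bounds for a variational approximation that factorizes over both $z$ and $\lambda$.

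# Supplementary Material

## A Computational cost of the collapsed Gibbs sampler

We count arithmetic operations, and treat a draw from $P_j$ or from a univariate truncated normal as one operation. Computing $\Omega=K(\lambda)^{-1}$ initially costs $O(pn^2+n^3)$.

The conditional law of $z_i$ is $N\{z_i-(\Omega z)_i/\Omega_{ii},1/\Omega_{ii}\}$ truncated to a half-line, so its update costs $O(n)$.

Put $K_{-j}=K(\lambda)-\lambda_jX_jX_j^{\mathsf T}$, $s=X_j^{\mathsf T}K_{-j}^{-1}X_j$ and $v=X_j^{\mathsf T}K_{-j}^{-1}z$. The conditional density of $\lambda_j$ with respect to $P_j$ is proportional to

$$
(1+\lambda_js)^{-1/2}\exp[\lambda_jv^2/\{2(1+\lambda_js)\}].
$$

Computing $s$ and $v$ and updating $\Omega$ cost $O(n^2)$ by the Sherman–Morrison formula. The proofs below show that this density is at most twice its value at $b_j$. Rejection sampling from $P_j$ therefore needs at most $2/q$ proposals on average. The same bound holds under $\tilde\pi$, where each proposal also requires an evaluation of $\Psi$.

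Step [3] costs $O(pn^2+n^3)$ by the method of Bhattacharya et al. (2016).

## B Proofs of Lemmas, Theorems and Corollaries

Write $\lambda_j$ as the quantile function of $P_j$ evaluated at $t_j\in[0,1]$. Then $t$ is uniform a priori, $\lambda_j$ is non-decreasing in $t_j$, and $\lambda_j=b_j$ for $t_j>1-q$.

Let $\varpi(t,z)$ be a positive unnormalized density on $[0,1]^p\times\mathbb A$ that depends on $t$ only through $\lambda$. Assume that $L(t)=\int\varpi(t,z)\,dz$ is bounded away from zero and infinity. We will take $\varpi=\phi_n\{z;K(\lambda)\}$, with or without the factor $e^{-\Psi}$. Expectations are under the normalized $\varpi$.

A *move* from $t$ is a pair $\omega=(j,s)$ with $s<t_j$. It leads to the point $t^\omega$ in which $t_j$ is replaced by $s$. Define

$$
g_\omega=\frac{\varpi(t^\omega,z)}{\varpi(t,z)},\qquad r_\omega=E(g_\omega\mid t)=\frac{L(t^\omega)}{L(t)},\qquad w_\omega=(r_\omega^2+qr_\omega)^{1/2}.
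$$

A *selection* at $t$ consists of one move for each coordinate in some subset of $\{1,\dots,p\}$. Within a selection we index moves by their coordinates. We write $g_{jk}$ and $r_{jk}$ for the ratios obtained by making both moves $j$ and $k$.

**Lemma S1.** *Suppose that $g_\omega\le2$ always. Suppose also that there are $\delta\in[0,1/16]$ and $\Lambda\ge0$ such that, for every $t$, every selection and all real $\theta_j$,*

$$
\sum_{j\ne k}(r_{jk}-r_jr_k)\theta_j\theta_k\le\delta\sum_jw_j^2\theta_j^2, \tag{S1}
$$

$$
\operatorname{var}\Big(\sum_j\theta_jg_j\,\Big|\,t\Big)\le\Lambda\sum_jw_j^2\theta_j^2. \tag{S2}
$$

*Then all square-integrable $f(t)$ and $F(t,z)$ satisfy*

$$
\operatorname{var}(f)\le(1-8\delta)^{-1}\sum_jE\operatorname{var}(f\mid t_{-j}),
$$

$$
\operatorname{var}(F)\le(3+32\Lambda)\Big\{\sum_jE\operatorname{var}(F\mid t_{-j},z)+E\operatorname{var}(F\mid t)\Big\}.
$$

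**Proof.** Normalize $\int L=1$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the $L^2$ inner product and norm. For a function $u(t)$ and any $s\in[0,1]$, let $\nabla_{j,s}u=u(t^{(j,s)})-u(t)$. Define

$$
A_ju(t)=-\int_0^{t_j}r_{j,s}\nabla_{j,s}u\,ds-\int_{t_j}^1\nabla_{j,s}u\,ds .
$$

The product of $L(t)$ and the rate of a jump is the value of $L$ at the lower endpoint of the jump. This is symmetric in the two endpoints. Hence $A_j$ is bounded and self-adjoint, and $E(A_ju\mid t_{-j})=0$. With all integrals over $s\in(0,t_j)$, put

$$
d_j=\int r_{j,s}\nabla_{j,s}u,\quad D_j=\int r_{j,s}|\nabla_{j,s}u|,\quad B_j=\int r_{j,s}(\nabla_{j,s}u)^2,\quad m_j=\int w_{j,s}|\nabla_{j,s}u| .
$$

The same symmetry gives $\langle u,A_ju\rangle=E(B_j)$.

*Step 1: one coordinate.* We show that

$$
E(m_j^2)\le8\|A_ju\|_2^2. \tag{S3}
$$

Fix $t_{-j}$ and regard all functions as functions of the $j$th coordinate. Expand $\|A_ju\|_2^2$ as a triple integral, and order the three arguments as $s_1<s_2<s_3$. The terms in which the current state is $s_1$ or $s_2$ add up to

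$$
2L(s_1)\{(u_2-u_1)(u_3-u_1)+(u_1-u_2)(u_3-u_2)\}=2L(s_1)(u_2-u_1)^2,
$$

where $u_i=u(s_i)$. The terms in which it is $s_3$ give $E(d_j^2)$. Therefore

$$
\|A_ju\|_2^2=E\{2(1-t_j)B_j+d_j^2\}. \tag{S4}
$$

Let $\bar u$ be the $L$-weighted mean of $u$ on $(0,t_j)$. The triangle inequality gives $L(t_j)D_j\le L(t_j)|d_j|+\int_0^{t_j}L|u-\bar u|$. By the Cauchy–Schwarz inequality and $r_\omega\le2$,

$$
\Big(\int_0^{t_j}L|u-\bar u|\Big)^2\le\iint_{s<s'<t_j}L(s)L(s')\{u(s)-u(s')\}^2=\int_0^{t_j}L^2B_j\le2L(t_j)\int_0^{t_j}LB_j .
$$

Thus $L(t_j)D_j^2\le2L(t_j)d_j^2+4\int_0^{t_j}LB_j$. Integrating and using (S4) yields $E(D_j^2)\le2\|A_ju\|_2^2$.

Next, $Z=\int_0^1L(s)\,ds\ge qL(1)$, while $\sup_sL(s)\le2L(1)$. Consequently

$$
Z\operatorname{var}(u\mid t_{-j})=Z^{-1}\iint_{s<s'}L(s)L(s')\{u(s)-u(s')\}^2\le\frac2q\iint_{s<s'}L(s)\{u(s)-u(s')\}^2,
$$

so that $E\operatorname{var}(u\mid t_{-j})\le2E(B_j)/q$. We also have $E(B_j)=\langle u,A_ju\rangle\le\{E\operatorname{var}(u\mid t_{-j})\}^{1/2}\|A_ju\|_2$. Together these give $qE(B_j)\le2\|A_ju\|_2^2$. Since $m_j\le D_j+(qB_j)^{1/2}$, inequality (S3) follows.

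*Step 2: two coordinates.* For $j\ne k$, group the integrand of $\langle A_ju,A_ku\rangle$ over rectangles. Label the corners $00,10,01,11$, where 1 denotes the larger value of a coordinate. Each corner contributes the product of the two increments of $u$ leaving it. This product has weight $L_{00}$ at the corners $00$, $10$ and $01$, and weight $L_{01}L_{10}/L_{11}$ at $11$. The four unweighted products sum to $(u_{11}-u_{10}-u_{01}+u_{00})^2$. The rectangle therefore contributes

$$
L_{00}(u_{11}-u_{10}-u_{01}+u_{00})^2-(L_{00}-L_{01}L_{10}/L_{11})(u_{01}-u_{11})(u_{10}-u_{11}).
$$

Discarding the square gives

$$
\langle A_ju,A_ku\rangle\ge-E\iint(r_{\omega\omega'}-r_\omega r_{\omega'})\nabla_\omega u\,\nabla_{\omega'}u\,ds\,ds', \tag{S5}
$$

where $\omega=(j,s)$ and $\omega'=(k,s')$ range over moves from $t$.

For fixed $t$, draw a random selection on the coordinates with $m_j>0$. Draw the moves independently, with densities $w_\omega|\nabla_\omega u|/m_j$, and put $\theta_j=m_j\operatorname{sign}(\nabla_\omega u)/w_\omega$. Averaging (S1) over the selection shows that the double integrals in (S5), summed over $j\ne k$, are at most $\delta\sum_jm_j^2$. With $A=\sum_jA_j$, inequality (S3) now gives

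$$
\|Au\|_2^2\ge(1-8\delta)\sum_j\|A_ju\|_2^2. \tag{S6}
$$

*Step 3: duality.* Since $L$ is bounded above and below, the Efron–Stein inequality for the uniform law shows that $\langle u,Au\rangle$ is at least a positive multiple of $\operatorname{var}(u)$. Hence $f-E(f)=Au$ for some square-integrable $u$. Then

$$
\operatorname{var}(f)=\sum_j\langle f,A_ju\rangle\le\Big\{\sum_jE\operatorname{var}(f\mid t_{-j})\Big\}^{1/2}\Big(\sum_j\|A_ju\|_2^2\Big)^{1/2},
$$

and (S6) proves the first claim.

*Step 4: the augmented data.* Take $f=E(F\mid t)$ and $u$ as in Step 3. By (S3) and (S6), $\sum_j\|A_ju\|_2^2\le2\operatorname{var}(f)$ and $\sum_jE(m_j^2)\le16\operatorname{var}(f)$.

Define $\hat A_ju(t,z)$ like $A_ju$, with $g_\omega$ in place of $r_\omega$, and let $\hat A=\sum_j\hat A_j$. Then $E(\hat A_ju\mid t)=A_ju$. The symmetry used above, applied for fixed $z$, gives $E(\hat A_ju\mid t_{-j},z)=0$.

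Average (S2) over the random selection and use convexity of the variance. This gives $\operatorname{var}(\hat Au\mid t)\le\Lambda\sum_jm_j^2$ and $\operatorname{var}(\hat A_ju\mid t)\le\Lambda m_j^2$. Hence

$$
\sum_j\|\hat A_ju\|_2^2+\|\hat Au-Au\|_2^2\le(2+32\Lambda)\operatorname{var}(f).
$$

On the other hand,

$$
\operatorname{var}(f)=\langle F,Au\rangle=\sum_j\langle F-E(F\mid t_{-j},z),\hat A_ju\rangle-\langle F-f,\hat Au-Au\rangle .
$$

Apply the Cauchy–Schwarz inequality, and use $\operatorname{var}(F)=\operatorname{var}(f)+E\operatorname{var}(F\mid t)$. $\square$

**Lemma S2.** *Let $\varpi=\phi_n\{z;K(\lambda)\}$. Consider a selection whose $j$th move lowers $\lambda_j$ by $\Delta_j$. Suppose that $\Delta_jX_j^{\mathsf T}K(\lambda)^{-1}X_j\le h\le1/(24Q)$ for all its moves. Let $N$ have zero diagonal and off-diagonal entries $(r_{jk}-r_jr_k)/(w_jw_k)$. Then $g_j\le2$,*

$$
\sigma_{\max}(N)\le ChQ^2,\qquad \|N\|\le CQ,
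$$

*and (S2) holds for this selection with $\Lambda=CQ$.*

**Proof.** All expectations in this proof are conditional on $t$. Write $K=K(\lambda)$. The vector $\xi=K^{-1/2}z$ is a standard Gaussian restricted to a convex set. The inequality of Brascamp and Lieb (1976) gives, for smooth $G$ and $v\in\mathbb R^n$,

$$
\operatorname{var}\{G(\xi)\}\le E\|\nabla G(\xi)\|^2,\qquad E\exp\{v^{\mathsf T}(\xi-E\xi)\}\le\exp(\|v\|^2/2). \tag{S7}
$$

The second bound follows by applying the first to linear functions under exponential tilts.

Put

$$
\varphi_j=\Delta_j^{1/2}K^{-1/2}X_j,\qquad v_j=\frac{\varphi_j}{(1-\|\varphi_j\|^2)^{1/2}},\qquad \alpha_j=v_j^{\mathsf T}\xi,\qquad \gamma_{jk}=v_j^{\mathsf T}v_k .
$$

Let $\eta=2h$ and $\rho=1/(12Q)$, so that $\eta\le\rho$. Since $\Delta_j\le\lambda_j$, we have $\sum_j\varphi_j\varphi_j^{\mathsf T}\preceq I_n$. This is where the downward direction of the moves is used. It implies

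$$
\|v_j\|^2\le\eta,\qquad \sum_jv_jv_j^{\mathsf T}\preceq2I_n,\qquad \sum_k\gamma_{jk}^2\le2\eta. \tag{S8}
$$

Woodbury's identity gives $g_j=(1-\|\varphi_j\|^2)^{-1/2}\exp(-\alpha_j^2/2)\le2$ and

$$
\frac{g_{jk}}{g_jg_k}=(1-\gamma_{jk}^2)^{-1/2}\exp\Big\{-\frac{2\gamma_{jk}\alpha_j\alpha_k+\gamma_{jk}^2(\alpha_j^2+\alpha_k^2)}{2(1-\gamma_{jk}^2)}\Big\}=\sum_{m\ge0}(-\gamma_{jk})^mH_m(\alpha_j)H_m(\alpha_k).
$$

The last equality is Mehler's formula, where the $H_m$ are the Hermite polynomials that are orthonormal under $N(0,1)$.

Let $G=\sum_j\theta_jg_j$. Since $\nabla g_j=-\alpha_jg_jv_j$, separating the terms $m=0$ and $m=1$ gives

$$
\sum_{j\ne k}(r_{jk}-r_jr_k)\theta_j\theta_k=\{\operatorname{var}(G)-E\|\nabla G\|^2\}+\sum_j\theta_j^2\{E\|\nabla g_j\|^2-\operatorname{var}(g_j)\}+\mathcal R, \tag{S9}
$$

where $\mathcal R$ collects the terms with $m\ge2$. The first bracket is non-positive by (S7).

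Put $V_j=E\{g_j^2\exp(\rho\alpha_j^2)\}$. From (S8) and $\alpha^2\le\rho^{-1}\exp(\rho\alpha^2)$,

$$
E\|\nabla g_j\|^2\le\eta\rho^{-1}V_j,\qquad \operatorname{var}(G)\le E\|\nabla G\|^2\le2\rho^{-1}\sum_j\theta_j^2V_j. \tag{S10}
$$

For $m\ge2$, the rows of the matrix $(|\gamma_{jk}|^m)$ sum to at most $2\eta^{m-1}\le2\eta\rho^{m-2}$. Mehler's formula on the diagonal gives $\sum_m\rho^mH_m(\alpha)^2\le2\exp(\rho\alpha^2)$. Therefore

$$
|\mathcal R|\le4\eta\rho^{-2}\sum_j\theta_j^2V_j .
$$

Since also $\operatorname{var}(g_j)\le V_j$, the left side of (S9) lies between $-7\rho^{-1}\sum_j\theta_j^2V_j$ and $5\eta\rho^{-2}\sum_j\theta_j^2V_j$.

In view of this and (S10), it remains to show that $V_j\le9w_j^2$. Let $\bar\alpha=E(\alpha_j)$. Jensen's inequality and (S7) give $r_j\ge\exp\{-(\bar\alpha^2+\eta)/2\}$. Using $\alpha_j^2\ge\bar\alpha^2+2\bar\alpha(\alpha_j-\bar\alpha)$ and (S7) again,

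$$
V_j\le2E\exp\{-(1-\rho)\alpha_j^2\}\le2\exp\{-(1-3\rho)\bar\alpha^2\}\le3r_j^{2-6\rho}.
$$

If $r_j\ge q^2$, then $r_j^{-6\rho}\le q^{-12\rho}\le e$, so $V_j\le9r_j^2$. If $r_j<q^2$, then $r_j^{1-6\rho}\le r_j^{1/2}\le q$, so $V_j\le3qr_j$. $\square$

### B.1 Proof of Theorem 1 and Corollary 1

**Proof of Theorem 1.** We have $K(\lambda)\succeq K(a)$ and $\Delta_j\le b_j-a_j$. For small $c$, Lemma S2 thus applies to every selection with $h=\ell_0$. It verifies the hypotheses of Lemma S1 with $\delta=C\ell_0Q^2\le1/16$ and $\Lambda=CQ$. This proves part (a).

For part (b), we must bound $E\operatorname{var}(F\mid\lambda)$. By Ascolani and Zanella (2025, equation (13)), one step of the random-scan Gibbs sampler for $N_n\{0,K(\lambda)\}$ truncated to $\mathbb A$ contracts the Kullback–Leibler divergence to its target by the factor

$$
1-\frac{\sigma_{\min}\{K(\lambda)\}}{n\,\sigma_{\max}\{K(\lambda)\}}\le1-\frac1{n\kappa}.
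$$

Apply this to relative densities $1+sf$, with $f$ bounded and centred, and let $s\to0$. The squared norm of that kernel on centred functions is then at most $1-1/(n\kappa)$, so its spectral gap is at least $1/(2n\kappa)$. It follows that $E\operatorname{var}(F\mid\lambda)\le2\kappa\sum_iE\operatorname{var}(F\mid\lambda,z_{-i})$. Substituting in Lemma S1 proves part (b). $\square$

**Proof of Corollary 1.** The Dirichlet form of the chain is the square bracket in Theorem 1(b), divided by $p+\kappa n$. This gives the spectral gap. The kernel is an average of orthogonal projections, so it contracts centred functions in $L^2$ by the factor $1-1/\tau$.

Since $K(\lambda)\succeq I_n$, we have $\phi_n\{z;K(\lambda)\}\ge\|K(b)\|^{-n/2}\phi_n(z;I_n)$. The normalizing constant in (2) is at most one. The initial law thus has density at most $W=2^n\|K(b)\|^{n/2}$ with respect to $\pi$. After $T$ steps, the total variation distance is at most $W^{1/2}e^{-T/\tau}/2\le\varepsilon/8$, and step [3] does not increase it.

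Finally, $\tau$ steps contain on average $CQp$ variance updates and $CQ\kappa n$ updates of $z$. Section A gives their costs. $\square$

### B.2 Proof of Theorem 2

Put $\ell=cM^{-4}\ge\ell_1$ and $h=9\ell$. We first choose $c$ small, and then choose the constant in the definition of $M$ large. In particular, $Q\le M$ and $2^{-M}\le\ell$.

**Lemma S3.** *Let $J(\lambda)$ be the number of eigenvalues of $R=\bar K^{-1/2}K(\lambda)\bar K^{-1/2}$ below $1/2$. The event $\{J\ge1\}$ has probability at most $\varepsilon/8$ under the prior, and also under $\pi(\cdot\mid z)$ for every $z$.*

**Proof.** Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $R$. They are all at least $\|\bar K\|^{-1}$. Fix $z$, and let $\mu$ have density with respect to the prior proportional to

$$
\exp\{-z^{\mathsf T}K(\lambda)^{-1}z/2\}\prod_i\max(\sigma_i,1/2)^{-1/2}.
$$

The law $\pi(\cdot\mid z)$ is obtained by reweighting $\mu$ with a factor between $1$ and $\|\bar K\|^{J/2}$. Hence

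$$
\pi(J\ge1\mid z)\le E_\mu\{\|\bar K\|^{J/2}1(J\ge1)\}. \tag{S11}
$$

Write $\lambda_j=a_j+s_j(b_j-a_j)$ with $s_j\in[0,1]$. Raising $s_j$ by $x$ increases every $\sigma_i$, and increases their sum by at most $\ell x$. It does not decrease the exponential factor above. The logarithm of the density therefore falls by at most $\ell x$.

Consequently, every full conditional law of $\lambda_j$ under $\mu$ dominates $P_j'\propto e^{-\ell s_j}P_j$ in the likelihood-ratio order, and hence stochastically. Coupling the coordinates in sequence shows that $\mu$ stochastically dominates $P'=\prod_jP_j'$. The prior dominates $P'$ as well. Since $J$ is non-increasing in $\lambda$, (S11) shows that both probabilities in the statement are at most $\sum_{d\ge1}\|\bar K\|^{d/2}P'(J\ge d)$.

Let $R^{[d]}$ be the $d$th additive compound of $R$. It is linear in $R$ and has dimension $\binom nd$. Its eigenvalues are the sums of the $\sigma_i$ over sets of $d$ indices, so $J\ge d$ implies $\sigma_{\min}(R^{[d]})<d/2$.

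Under $P'$, the matrix $R^{[d]}$ is a sum of independent positive semidefinite matrices of norm at most $\ell$. Indeed, each random summand of $R$ has trace at most $\ell$, and the deterministic part can be split into small pieces. Moreover, $E_{P'}(R)\succeq e^{-\ell}I_n\succeq3I_n/4$.

For such a sum, the matrix Chernoff inequality (Tropp, 2012) bounds the probability that $\sigma_{\min}\le(1-x)\mu_0$ by the dimension times $\exp\{-x^2\mu_0/(2\ell)\}$. Here $\mu_0$ is the smallest eigenvalue of the mean. Taking $x=1/3$ and using $\mu_0\ge3d/4$ gives

$$
P'(J\ge d)\le n^de^{-d/(24\ell)}\le(ne^{-M})^d .
$$

The geometric series is at most $\varepsilon/8$ by the choice of $M$. $\square$

**Lemma S4.** *The density $\varpi=\phi_n\{z;K(\lambda)\}e^{-\Psi(\lambda)}$ satisfies the hypotheses of Lemma S1 with $\delta=1/16$ and $\Lambda=CQ$.*

**Proof.** Tildes mark the quantities associated with this density. The conditional law of $z$ given $t$ is the same as before. A move that lowers $\lambda_j$ by $\Delta$ replaces $S$ by $S-\zeta\zeta^{\mathsf T}$, where $\zeta=2\Delta^{1/2}\bar K^{-1/2}X_j$ and $\|\zeta\|^2\le4\ell$. Let $\psi\ge0$ be the resulting increase of $\Psi$, so that $\tilde g=ge^{-\psi}$. Define $h_m=\zeta^{\mathsf T}S^{-m-1}\zeta$. In particular, $h_0=\Delta X_j^{\mathsf T}K(\lambda)^{-1}X_j$.

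*Step 1: one move.* The scalar inequality $x^{-1}\le2+2^{-M}x^{-M-1}$ gives

$$
h_0\le8\ell+2^{-M}h_M. \tag{S12}
$$

Along the path $S-x\zeta\zeta^{\mathsf T}$, $0\le x\le1$, evaluate $h_0$ and $h_M$ at the current matrix. The derivative of $\Psi$ is $Mh_M$, and that of $\log\varpi$ is at most $h_0/2-Mh_M\le4\ell-Mh_M/2$. Integrating gives the first of the bounds

$$
\tilde g\le2e^{-\psi/2},\qquad \psi\ge Mh_M. \tag{S13}
$$

The second, with $h_M$ evaluated at $S$, follows from convexity of $\Psi$. In particular, $\tilde g\le2$.

Call a move *regular* if $h_M\le1$, and *stiff* otherwise. By (S12), regular moves have $h_0\le h$. A move with $h_0>h$ is thus stiff. It stays stiff after a move on another coordinate, because $h_0$ can only increase.

*Step 2: expansion for two moves.* Consider moves $j$ and $k$ that both satisfy $h_0\le h$ and $h_M\le H$. Put $B=\zeta_j\zeta_j^{\mathsf T}+\zeta_k\zeta_k^{\mathsf T}$. Integrate $M\operatorname{tr}\{B(S-xB)^{-M-1}\}$ over $x\in[0,1]$, expanding each inverse in its Neumann series. This gives

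$$
\operatorname{tr}(S-B)^{-M}-\operatorname{tr}S^{-M}=\sum_{d\ge1}\frac Md\sum_{m_1+\dots+m_d=M}\operatorname{tr}\big(BS^{-m_1-1}\cdots BS^{-m_d-1}\big),
$$

where $m_i\ge0$. The left side equals $\psi_j+\psi_k+\Gamma_{jk}$, where $\Gamma_{jk}$ collects the products that involve both vectors.

A product of order $d$ in $\Gamma_{jk}$ has $d$ factors, with indices summing to $M$. Each factor is $h_m$ for one of the two moves, or is $(G_m)_{jk}=\zeta_j^{\mathsf T}S^{-m-1}\zeta_k$. At least two factors are of the last type. The coefficients of the products of order $d$ sum to at most $M(M+1)^{d-1}2^d\le(4M)^d$.

By Hölder's and the Cauchy–Schwarz inequalities, a factor with index $m$ is bounded in absolute value by $\eta_m=h^{1-m/M}H^{m/M}$. Hence

$$
|\Gamma_{jk}|\le\sum_{d\ge2}(4M)^dh^{d-1}H\le32M^2hH. \tag{S14}
$$

*Step 3: pairs containing a stiff move.* We claim that such a pair can be labelled so that move $j$, made after move $k$, raises $\Psi$ by at least $M/2$. If one move has $h_0>h$, call it $j$ and use Step 1. Otherwise, let $j$ have the larger value $H>1$ of $h_M$. The increase is then $\psi_j+\Gamma_{jk}\ge MH-32M^2hH\ge M/2$.

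By (S13), $\tilde r_{jk}\le2e^{-M/4}\tilde r_k$ and $\tilde r_{jk}\le2\tilde r_j$. Also $\tilde r_j\tilde r_k\le4e^{-M/2}$, since one of the moves is stiff. It follows that

$$
|\tilde r_{jk}-\tilde r_j\tilde r_k|\le2e^{-M/8}(\tilde r_j\tilde r_k)^{1/2}\le2q^{-1}e^{-M/8}\tilde w_j\tilde w_k .
$$

All such pairs together contribute at most $2pq^{-1}e^{-M/8}\le1/32$ to the constant in (S1).

*Step 4: pairs of regular moves.* Restrict the selection to its regular moves, and take $H=1$. Define the diagonal of $\Gamma$ by the same series as the off-diagonal entries. Write $\circ$ for the entrywise product.

We use two theorems of Schur (Horn and Johnson, 1991, Chapter 5). Entrywise products of positive semidefinite matrices are positive semidefinite. If $G$ is positive semidefinite, then $\|G\circ Y\|\le(\max_jG_{jj})\|Y\|$ for every $Y$.

Each $G_m$ is positive semidefinite with diagonal at most $\eta_m$, and the factors $h_m$ only rescale rows or columns. The calculation in (S14) therefore gives

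$$
\|\Gamma\circ Y\|\le32M^2h\|Y\|\quad\text{for every }Y. \tag{S15}
$$

To bound $\Gamma$ itself, note that $\sum_j\zeta_j\zeta_j^{\mathsf T}\preceq S$, so $\|G_0\|\le1$. Let $x_i$ be the eigenvalues of $S^{-1}$, and let $\varphi_{ji}$ be the coordinates of $S^{-1/2}\zeta_j$ in an eigenbasis. The quadratic form of $G_m\circ G_{m'}$ is

$$
\sum_{i,i'}x_i^mx_{i'}^{m'}\Big(\sum_j\theta_j\varphi_{ji}\varphi_{ji'}\Big)^2 .
$$

Symmetrize in $(i,i')$ and use $(x_i^m-x_{i'}^m)(x_i^{m'}-x_{i'}^{m'})\ge0$. This shows that $0\preceq G_m\circ G_{m'}\preceq G_{m+m'}\circ G_0$. For $m+m'\le M$, we obtain $\|G_m\circ G_{m'}\|\le\eta_{m+m'}=\eta_m\eta_{m'}/h$.

Every product of order $d$ in $\Gamma$, viewed as a matrix, thus has norm at most $h^{d-2}$. It follows that $\|\Gamma\|\le32M^2$, and that the terms with $d\ge3$ have total norm at most $128M^3h$. The term with $d=2$ is $M\sum_mG_m\circ G_{M-m}$, which is positive semidefinite.

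Let $U_{jk}=e^{-\Gamma_{jk}}-1$. Expanding the exponential and using (S15) gives $\|U+\Gamma\|\le CM^4h$, and then

$$
\sigma_{\max}(U)\le CM^4h,\qquad |U_{jj}|\le CM^2h,\qquad \|U\circ Y\|\le CM^2h\|Y\| .
$$

Put $\theta_j'=\theta_je^{-\psi_j}$, so that $w_j|\theta'_j|\le\tilde w_j|\theta_j|$. For $j\ne k$,

$$
(\tilde r_{jk}-\tilde r_j\tilde r_k)\theta_j\theta_k=\{w_jw_k(N+U\circ N)_{jk}+r_jr_kU_{jk}\}\theta'_j\theta'_k,
$$

with $N$ as in Lemma S2. By that lemma and $r_j\le w_j$, the regular pairs contribute at most $Ch(Q^2+M^2Q+M^4)\le1/32$ to the constant in (S1). Together with Step 3, this proves (S1).

*Step 5: condition (S2).* The regular part of $\sum_j\theta_j\tilde g_j$ has conditional variance at most $CQ\sum_j\tilde w_j^2\theta_j^2$, by Lemma S2. For a stiff move, (S13) gives $E(\tilde g_j^2\mid t)\le2e^{-M/2}\tilde r_j\le\tilde w_j^2/p$. The stiff part therefore has conditional second moment at most $\sum_j\tilde w_j^2\theta_j^2$. Combining the two parts proves (S2). $\square$

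**Proof of Theorem 2.** On $\{J=0\}$ we have $S\succeq2I_n$, so $\Psi\le n2^{-M}\le\varepsilon/8$. Since $\tilde\pi\ge e^{-\Psi}\pi$, the total variation distance between $\tilde\pi$ and $\pi$ is at most $E_\pi(1-e^{-\Psi})$. This is at most $\varepsilon/4$ by Lemma S3, which proves part (a).

Part (b) follows from Lemmas S1 and S4, exactly as in the proof of Theorem 1.

For part (c), condition the initial law on $\{J=0\}$. By Lemma S3, this changes it by at most $\varepsilon/8$. The conditioned law has density at most $2eW$ with respect to $\tilde\pi$, with $W$ as in the proof of Corollary 1. After $T$ steps, its distance from $\tilde\pi$ is at most $\varepsilon/2$. The three errors sum to less than $\varepsilon$. $\square$

### B.3 Proof of Theorem 3

There is $\varepsilon_0>0$ such that it is NP-hard to find, in a cubic graph, an independent set of size at least $1-\varepsilon_0$ times the maximum (Alimonti and Kann, 2000). We reduce this problem to posterior sampling.

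Fix a large absolute integer $G$. Put $m=\lceil16\ell^{-1/2}\rceil$, $\alpha=1/m$ and $H=Gm$. Given a cubic graph on $\{1,\dots,p\}$, create the following observations.

- For each edge $\{j,k\}$, create two observations, with responses 0 and 1. Predictors $j$ and $k$ equal $\alpha$, and the others vanish.
- For each vertex $j$, create $H^2/\alpha^2$ observations with response 1. Predictor $j$ equals $\alpha^2/H$, and the others vanish.

Then $K(a)=I_n$ and $\ell_0=7\alpha^2\le\ell$. For fixed $\ell$, the sample size is linear in $p$.

Let $\chi(s)=-\log\{4\Phi(\alpha s)\Phi(-\alpha s)\}$. The function $(-\log\Phi)''$ is continuous, takes values in $(0,1)$, and tends to 1 at $-\infty$. Hence $c_0\alpha^2\le\chi''\le2\alpha^2$ for an absolute $c_0\in(0,1)$. With $\phi$ the standard normal density, define the probability density

$$
f_0(s)=Z^{-1}\phi(s)\{2\Phi(\alpha^2s/H)\}^{H^2/\alpha^2}e^{-3\chi(s)} .
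$$

The second derivative of $-\log f_0$ lies in $[1,2]$. Its first derivative at zero is $-H'$, where $H'=(2/\pi)^{1/2}H$. Consequently $Z\le e^{H^2}$, the mode $s_0$ lies in $[H'/2,H']$, and $f_0(s)\le2^{1/2}\phi(s-s_0)$.

Put $\gamma=c_0\alpha^2s_0^2/4$, so that $\gamma\ge c_0G^2/(8\pi)$. Choose a rational $q$ for which $\vartheta=Zq/(1-q)$ lies in $[e^{\gamma/2},e^\gamma]$. This choice does not depend on the graph. Since $1/q\le1+Z$, we have $\log(e/q)\le2+H^2\le C/\ell$.

Let $\mathcal S=\{j:\lambda_j=1\}$, and let $\mathcal E(\mathcal S)$ be the set of edges inside $\mathcal S$. The posterior probability of $\mathcal S$ is proportional to

$$
\mathcal W(\mathcal S)=\vartheta^{|\mathcal S|}E\exp\Big\{-\sum_{\{j,k\}\in\mathcal E(\mathcal S)}\mathcal I(\beta_j,\beta_k)\Big\},\qquad \mathcal I(s,s')=\chi(s+s')-\chi(s)-\chi(s'),
$$

where the $\beta_j$ are independent with density $f_0$.

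The quantity $\mathcal I(s,s')$ is $ss'$ times an average of $\chi''$. Put $d=\max(|s-s_0|,|s'-s_0|)$. If $d\le s_0/2$, then $\mathcal I\ge\gamma$. Otherwise $|s|,|s'|\le3d$, so $\mathcal I\ge-18\alpha^2d^2$, and also $\gamma\le\alpha^2d^2$. In both cases,

$$
\mathcal I(s,s')\ge\gamma-20\alpha^2\{(s-s_0)^2+(s'-s_0)^2\}.
$$

Each vertex lies in three edges, and

$$
E\exp\{60\alpha^2(\beta_j-s_0)^2\}\le2^{1/2}(1-120\alpha^2)^{-1/2}\le2 .
$$

Therefore $\mathcal W(\mathcal S)\le2^p\vartheta^{|\mathcal S|-|\mathcal E(\mathcal S)|}$. A maximum independent set, of size $k_*\ge p/4$, has weight exactly $\vartheta^{k_*}$. The posterior probability that $|\mathcal S|-|\mathcal E(\mathcal S)|\le k_*-6p/\gamma$ is thus at most $4^p\vartheta^{-6p/\gamma}\le(4e^{-3})^p<1/5$.

Deleting one endpoint of each edge in $\mathcal E(\mathcal S)$ leaves an independent set of size at least $|\mathcal S|-|\mathcal E(\mathcal S)|$. A sampler with error $1/4$ would therefore produce an independent set of size at least $(1-24/\gamma)k_*$ with probability above $1/2$. For large $G$, we have $24/\gamma\le\varepsilon_0$. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. $\square$

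### B.4 Proof of Corollary 2

In part (a), $K(a)\succeq I_n$ gives $\ell_0\le\nu^2n/p$ and $\kappa\le1+\sum_jb_j\|X_j\|^2\le1+\nu^2n$.

In parts (b) and (c), the hypotheses imply $n\le p/16$. With probability at least $1-2e^{-x^2/2}$, all singular values of $X$ are within $n^{1/2}+x$ of $p^{1/2}$ (Davidson and Szarek, 2001). Take $x=p^{1/2}/4$. Gaussian concentration and a union bound give $\max_j\|X_j\|\le n^{1/2}+2(\log p)^{1/2}$ with probability at least $1-1/p$. On both events,

$$
(p/4)I_n\preceq XX^{\mathsf T}\preceq(9p/4)I_n,\qquad \max_j\|X_j\|^2\le8(n+\log p).
$$

It follows that $\ell_0\le32(b/a)(n+\log p)/p$ and $\kappa\le9b/a$, which proves part (b). Likewise, $\ell_1\le32(b/\bar\lambda)(n+\log p)/p$ and $\|\bar K\|\le1+9bp/4$. The last bound gives $M\le C\log\{(2+b)p/(q\varepsilon)\}$, which proves part (c). $\square$

## References

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Am. Statist. Assoc.* 88.

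Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237.

Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

Bhattacharya, A., Chakraborty, A. and Mallick, B. K. (2016). Fast sampling with Gaussian scale mixture priors in high-dimensional regression. *Biometrika* 103.

Biswas, N., Mackey, L. and Meng, X.-L. (2022). Scalable spike-and-slab. arXiv:2204.01668.

Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.* 232.

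Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22.

Chen, X., Chen, Z., Chen, Z., Yin, Y. and Zhang, X. (2025). Rapid mixing on random regular graphs beyond uniqueness. *Proc. IEEE Symp. Foundations of Computer Science.*

Chopin, N. and Ridgway, J. (2017). Leave Pima Indians alone: binary regression as a benchmark for Bayesian computation. *Statist. Sci.* 32.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland.

Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182.

Fasano, A., Durante, D. and Zanella, G. (2022). Scalable and accurate variational Bayes for high-dimensional binary regression models. *Biometrika* 109. arXiv:1911.06743.

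Fasano, A. and Rebaudo, G. (2026). Mean-field variational Bayes for sparse probit regression. arXiv:2601.21765.

George, E. I. and McCulloch, R. E. (1993). Variable selection via Gibbs sampling. *J. Am. Statist. Assoc.* 88.

Holmes, C. C. and Held, L. (2006). Bayesian auxiliary variable models for binary and multinomial regression. *Bayesian Anal.* 1.

Horn, R. A. and Johnson, C. R. (1991). *Topics in Matrix Analysis.* Cambridge University Press.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. *Proc. Conf. Learning Theory.*

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

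Nishimura, A. and Suchard, M. A. (2019). Shrinkage with shrunken shoulders: Gibbs sampling shrinkage model posteriors with guaranteed convergence rates. arXiv:1911.02160.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44.
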